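# On Instrumental Variable Estimation of Average Treatment Effects through Data Fusion with Unshared Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an instrumental variable study in which the outcome and the treatment are recorded in different samples. Sun and Miao identified the average treatment effect when both samples record covariates that make compliance and the treatment effect uncorrelated. This paper asks whether those covariates have to be shared. Let one covariate, with $I$ levels, be recorded only with the outcome, and another, with $J$ levels, only with the treatment. Given the marginal distribution of the second covariate, a testable rank condition nonparametrically identifies the effects in all $IJ$ cells, although the two covariates are never observed together. Generic identification holds exactly when the instrument has more than $IJ$ levels and, if $I>1$, the outcome has more than $J$ levels. We give the sharp identified set for the average effect, conditions under which it is a point, an efficiency bound and a multiply robust estimator. For a binary instrument and covariates recorded only with the outcome, we obtain sharp bounds based on a square-root version of the Wald ratio.

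## 1 Introduction

With a valid instrument $Z$, the Wald ratio averages the effects of a treatment $D$ on an outcome $Y$ using weights proportional to compliance (Imbens and Angrist, 1994). To recover the average treatment effect, one stratifies on covariates until compliance and the effect are unrelated, and then averages the stratum-specific ratios (Angrist and Fernández-Val, 2013; Wang and Tchetgen Tchetgen, 2018; Cui and Tchetgen Tchetgen, 2021). See Chen et al. (2025) for non-binary instruments. Such covariates are needed even when the instrument is randomized.

Two-sample methods estimate the numerator and denominator from separate sources (Angrist and Krueger, 1992; Inoue and Solon, 2010). Their theory now covers heterogeneous populations, double robustness and weak instruments (Graham et al., 2016; Zhao et al., 2019; Shu and Tan, 2020; Kasenally et al., 2026). Sun and Miao (2022), the closest work to ours, gave a nonparametric identification formula and the efficiency bound for the average effect. Their formula divides a reduced form by a first stage within each stratum, so both sources must record every stratifying variable.

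Files collected for different purposes may not do so. A health survey may record the outcome and baseline severity, while a dispensing register records the treatment and distance to a pharmacy. Regression with unshared variables has been studied through bounds and parametric restrictions (Cross and Manski, 2002; Evans et al., 2021; D'Haultfœuille et al., 2025). We know of no nonparametric treatment of unshared effect modifiers in the two-sample instrumental variable problem.

In this paper, we show that the covariates need not be shared. The method runs two-stage least squares backwards: it regresses the first stage on the reduced forms and inverts blocks of the coefficients. We determine exactly how many instrument and outcome levels generic identification requires, and derive sharp bounds in two cases where point identification fails. We then extend the efficiency theory of Sun and Miao to this design.

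## 2 Model

The treatment $D$ is binary and $Z\in\{0,\dots,K\}$ with $K\ge1$. Covariates $X$ appear in both samples. The covariate $A\in\{1,\dots,I\}$ appears only in the primary sample ($R=1$), and $B\in\{1,\dots,J\}$ only in the auxiliary sample ($R=0$). Write $W=(A,B)$.

The primary sample records a vector $\mathbf Y\in\mathbb R^L$ whose first coordinate is the outcome of interest $Y$. Any further coordinates are transformations of $Y$ or secondary outcomes. Potential outcomes $\mathbf Y_0,\mathbf Y_1$ are integrable, and $\mathbf Y=\mathbf Y_D$. The target is $\Delta=E(Y_1-Y_0\mid R=1)$. The design of Sun and Miao is the case $I=J=K=L=1$.

**Assumption 1 (Sampling).** The data are independent copies of $O=(R,R\mathbf Y,RA,(1-R)D,(1-R)B,Z,X)$, with $q=\mathrm{pr}(R=1)\in(0,1)$.

### 2.1 Primary population

Let $U$ denote unmeasured confounders, and define
$$g_z=\mathrm{pr}(D=1\mid Z=z,X,W,U,R=1),\qquad \mathbf h=E(\mathbf Y_1-\mathbf Y_0\mid X,W,U,R=1).$$

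**Assumption 2 (Instrument independence).** $Z\perp\!\!\!\perp(W,U)\mid X,R=1$.

**Assumption 3 (Exclusion and latent ignorability).** $\mathbf Y_d\perp\!\!\!\perp(D,Z)\mid X,W,U,R=1$ for $d=0,1$.

**Assumption 4 (Orthogonality).** $\mathrm{cov}(g_z-g_0,\mathbf h\mid X,W,R=1)=0$ for every $z$.

Thus the shared covariates make the instrument valid, and the unshared ones are needed for orthogonality. Assumption 4 applies the condition of Sun and Miao to each instrument level and each outcome. It holds for every choice of $\mathbf Y$ if $g_z-g_0$ does not vary with $U$. Compliance and the conditional effect
$$\mathbf H(x,a,b)=E(\mathbf h\mid X=x,A=a,B=b,R=1)$$
may both depend arbitrarily on $(x,a,b)$. We write $H$ for the first coordinate of $\mathbf H$.

### 2.2 Auxiliary population

Let $\lambda(z\mid x)=\mathrm{pr}(Z=z\mid X=x,R=1)$ and $p_{ab}(x)=\mathrm{pr}(A=a,B=b\mid X=x,R=1)$, with margins $p_{a\cdot}(x)$ and $p_{\cdot b}(x)$.

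**Assumption 5 (Positivity).** For almost every $x$ in the primary population and all $z,a,b$, the probabilities $\lambda(z\mid x)$, $p_{ab}(x)$ and $\mathrm{pr}(R=0,Z=z,B=b\mid X=x)$ are positive.

**Assumption 6 (Propensity score equality).** $\mathrm{pr}(D=1\mid Z,X,B,R=0)=\mathrm{pr}(D=1\mid Z,X,B,R=1)$.

The law of $(Z,X,B)$ may differ between the populations. The data identify the two regressions
$$\mu(z,x,a)=E(\mathbf Y\mid Z=z,X=x,A=a,R=1),\qquad \tau(z,x,b)=E(D\mid Z=z,X=x,B=b,R=0).$$

A *structure* is a law for all observed and unobserved variables that satisfies Assumptions 1–6. A quantity is *identified* at a structure if it takes the same value in every structure with the same law of $O$ and the same values of anything declared known.

### 2.3 Nonparametric identification

We work within a level of $X$ and suppress it where convenient. Let $\delta_{ab}(z)=E(g_z-g_0\mid A=a,B=b,R=1)$ be the first stage in cell $(a,b)$. For $z=1,\dots,K$, define the following matrices.

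| Matrix | Size | Definition | Observable |
|---|---|---|---|
| $M_a$ | $K\times L$ | row $z$ is $p_{a\cdot}\{\mu(z,a)-\mu(0,a)\}^T$ | yes |
| $C$ | $K\times J$ | entry $(z,b)$ is $\tau(z,b)-\tau(0,b)$ | yes |
| $T_a$ | $K\times J$ | entry $(z,b)$ is $p_{ab}\delta_{ab}(z)/p_{\cdot b}$ | no |
| $G_a$ | $J\times L$ | row $b$ is $p_{\cdot b}\mathbf H(a,b)^T$ | no |

Put $M=(M_1,\dots,M_I)$ and $T=(T_1,\dots,T_I)$. Let $e$ be the first unit vector of $\mathbb R^L$, let $\mathbf 1$ be the vector of ones in $\mathbb R^J$, and let $N^+$ denote the Moore–Penrose inverse of $N$.

**Lemma 1.** Under Assumptions 1–6,
$$M_a=T_aG_a\quad(a=1,\dots,I),\qquad C=\sum_aT_a.\tag{1}$$

The usual second stage would regress $M_a$ on $T_a$, but neither sample supplies $T_a$. We therefore reverse the regression and seek $L\times J$ matrices $Q_a$ with
$$\sum_aM_aQ_a=C.\tag{2}$$

**Theorem 1.** Suppose Assumptions 1–6 hold and $\operatorname{rank}M=IJ$. Then (2) has a solution, and every solution satisfies
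$$T_a=M_aQ_a,\qquad G_a=(M_aQ_a)^+M_a.$$
In particular, $G_a=Q_a^{-1}$ when $L=J$. If $I=1$, it suffices instead that $\operatorname{rank}C=J$, and then $G_1=C^+M_1$. If one of these rank conditions holds at almost every $x$, then:

(a) $\mathbf H$ is identified when $p_{\cdot b}(x)$ is known, and $\Delta$ is identified when $p_{ab}(x)$ is known.

(b) Suppose that $H(x,a,b)=H_1(x,a)+H_2(x,b)$ for some functions $H_1,H_2$, or that $A\perp\!\!\!\perp B\mid X,R=1$. Then, with no knowledge of the law of $B$ in the primary population,
$$\Delta=\psi\equiv E\{\mathbf 1^TG_A(X)e\mid R=1\}.\tag{3}$$

The margin in (a) is known if $B$ has the same law given $X$ in both populations. The condition in (b) is automatic when $I=1$ or $J=1$. For example, when $J=L=1$, the effect in each stratum of $A$ is the reciprocal of a coefficient in the regression of the pooled first stage on the weighted stratum reduced forms.

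**Remark 1.** The condition $\operatorname{rank}M=IJ$ replaces instrument relevance, and it concerns only the primary sample. It holds exactly when the $IJ$ cells have linearly independent first stages and, for each $a$, the $J$ vectors $\mathbf H(a,b)$ are linearly independent. The effect on $Y$ itself may be zero if secondary outcomes supply the rank.

**Remark 2.** A shared covariate can substitute for instrument levels. Suppose $p_{\cdot b}(x)$ is known and $\mathbf H$ does not depend on a component $X_2$ of $X$. Multiply column $b$ of $C$ and of each $T_a$ by $p_{\cdot b}(x)$, and divide row $b$ of $G_a$ by it. Then (1) holds with $G_a$ free of $x_2$, so the equations can be stacked over $x_2$. The same proof identifies $\mathbf H$ whenever the stacked $M$ has rank $IJ$, which is possible with a binary instrument.

We next show that no other method needs fewer levels in the unrestricted model. In the *categorical model*, $X$ is absent, the potential outcomes take values in a given set of $L+1$ real numbers, and $\mathbf Y=(Y,Y^2,\dots,Y^L)^T$. Then $\mu$ determines the whole conditional law of $Y$. Call a structure *regular* if all of $g_z$, $1-g_z$ and $\mathrm{pr}(Y_d=y\mid W,U,R=1)$ are bounded away from zero. A property is *generic* if, for each fixed table $(p_{ab})$, it holds at all regular structures whose array $\{\delta_{ab}(z),\mathbf H(a,b)\}$ lies outside a Lebesgue null set.

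**Theorem 2.** Consider the categorical model with $(p_{ab})$ known.

(a) $\Delta$ is generically identified if
$$K\ge IJ\qquad\text{and}\qquad(L\ge J\ \text{ or }\ I=1).$$
Otherwise it is generically not identified.

(b) For any $K$, $\Delta$ is not identified at a regular structure if, for some $a$ and $a'$, the vector $G_ae$ lies outside the column space of $G_{a'}$.

For a binary instrument, part (a) forces $I=J=1$. The sharing requirement of Sun and Miao is therefore necessary in their setting, unless the effects are further restricted. Part (b) shows that extra instrument levels cannot compensate for too few outcome levels.

**Remark 3.** For a binary outcome with nonzero effects, part (b) rules out identification unless $H(a,b)=\alpha_a\beta_b$. Conversely, suppose this multiplicative form is assumed, so that $G_a=\alpha_av$ for a vector $v$. By (1), $\sum_aM_a/\alpha_a=Cv$. If $\operatorname{rank}(M,C)=I+J-1$, this linear relation is unique up to scale, and it identifies every $G_a$.

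### 2.4 Partial identification

Theorem 1 identifies the cell effects but not the cell sizes. The exact consequence for $\Delta$ is given by a linear program in the manner of Balke and Pearl (1997). Orthogonality is a nonlinear restriction, but it becomes linear once $\mathbf H$ is known.

In the categorical model, let $y,y'$ range over the values of $\mathbf Y$. Consider arrays $0\le\nu_z(w,y,y')\le\nu(w,y,y')$ that satisfy, for all values of the free indices,
$$
\begin{gathered}
\sum_{b,y'}\{(\nu-\nu_z)(a,b,y,y')+\nu_z(a,b,y',y)\}=\mathrm{pr}(\mathbf Y=y,A=a\mid Z=z,R=1),\\
\sum_{a,y,y'}\nu(a,b,y,y')=p_{\cdot b},\qquad\sum_{a,y,y'}\nu_z(a,b,y,y')=p_{\cdot b}\,\tau(z,b),\\
\sum_{y,y'}\{y'-y-\mathbf H(w)\}\,\nu(w,y,y')=0,\qquad\sum_{y,y'}\{y'-y-\mathbf H(w)\}(\nu_z-\nu_0)(w,y,y')=0.
\end{gathered}\tag{4}
$$

**Theorem 3.** In the categorical model, suppose $\operatorname{rank}M=IJ$ and only the margins of $(p_{ab})$ are known. The identified set for $\Delta$ is the closed interval of values of $\sum_{w,y,y'}H(w)\nu(w,y,y')$ subject to (4). At a regular structure, this interval is a point if and only if $H(a,b)$ is additive in $a$ and $b$.

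We now turn to instruments with too few levels. Let $B$ be absent and $L=1$, and allow $A$ to be any random vector, dropping the condition on $p_{ab}$ in Assumption 5. Expectations in the next theorem are over $A$ in the primary population, within a level of $X$. For weights $\phi(0),\dots,\phi(K)$ that sum to zero, write
$$\rho_\phi(a)=\sum_z\phi(z)\mu(z,a),\qquad\tau_\phi=\sum_z\phi(z)\tau(z).$$

**Theorem 4.** (a) Suppose $H(A)>0$ almost surely. If $\rho_\phi(A)$ is nonnegative and not almost surely zero, then
$$\Delta\ \ge\ \frac{\big\{E\sqrt{\rho_\phi(A)}\big\}^2}{\tau_\phi}.\tag{5}$$
Equality holds if and only if $\rho_\phi(A)$ is proportional to $H(A)^2$.

(b) Let $K=1$, assume monotonicity $g_1\ge g_0$, and allow the potential outcomes to take any real values. Put $\rho(a)=\mu(1,a)-\mu(0,a)$ and $\bar\delta=\tau(1)-\tau(0)$. Let $\kappa(a)$ be the total variation distance between the laws of $Y$ in the two instrument arms given $A=a$. Suppose $\rho>0$, $\bar\delta<1$ and $E(\rho/\kappa)<\infty$. Then the identified set for $\Delta$ is the interval
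$$\big\{E(\rho/\delta):\ \kappa(A)\le\delta(A)\le1,\ E\,\delta(A)=\bar\delta\big\}.$$
Its lower endpoint is attained at $\delta^*=\min\{1,\max(\kappa,c\sqrt\rho)\}$, where $c\ge0$ solves $E\delta^*=\bar\delta$. If $A$ has no atoms, its upper endpoint is
$$E\rho+\min_{t\ge0}\big[t(1-\bar\delta)+E\{(1-\kappa)(\rho/\kappa-t)_+\}\big].$$

When neither truncation in $\delta^*$ is active, the lower endpoint is $(E\sqrt\rho)^2/\bar\delta$, so (5) is sharp. The pooled Wald ratio is $E\rho/\bar\delta$. With positive effects, ignoring $A$ can therefore overstate $\Delta$ by at most the factor $E\rho/(E\sqrt\rho)^2$. This factor can be computed from the outcome sample alone.

## 3 Estimation

### 3.1 Efficiency bound

We estimate $\psi$ in the exactly identified case $K=IJ$, $L=J$. Let $\mathcal M$ consist of the laws of $O$ for which $Z\perp\!\!\!\perp A\mid X,R=1$, both regressions are defined, and $M(x)$ and the blocks $Q_a(x)$ of $M(x)^{-1}C(x)$ are invertible. On $\mathcal M$, define $\psi$ by (3) with $G_a=Q_a^{-1}$. Set
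$$\theta(x,a)=\mathbf 1^TG_a(x)e,\qquad r(z,x,b)=\frac{\mathrm{pr}(R=1\mid X=x)}{\mathrm{pr}(R=0,Z=z,B=b\mid X=x)}.$$

A *contrast* is a function $v(z,x)\in\mathbb R^J$ with $\sum_zv(z,x)=0$, and $v_b$ is its $b$th coordinate. Since $M(x)$ is invertible, exactly one contrast $\phi$ solves
$$\sum_z\mu(z,x,a)\,\phi(z,x)^T=G_a(x)^T\mathbf 1\,e^TG_a(x)^T\qquad(a=1,\dots,I).\tag{6}$$

**Theorem 5.** Suppose $\mathbf Y$, $1/\lambda$, $r$, $M^{-1}$ and the $G_a$ are bounded. The efficient influence function for $\psi$ in $\mathcal M$ is
$$
\begin{aligned}
\mathrm{IF}(O)={}&\frac Rq\left[2\theta(X,A)-E\{\theta(X,A)\mid X,R=1\}-\psi+\frac{\phi(Z,X)^TQ_A(X)^T\{\mathbf Y-\mu(Z,X,A)\}}{\lambda(Z\mid X)}\right]\\
&-\frac{1-R}q\,r(Z,X,B)\,\phi_B(Z,X)\{D-\tau(Z,X,B)\},
\end{aligned}
$$
and the efficiency bound is $E\{\mathrm{IF}(O)^2\}$.

When $I=J=1$, (6) gives $\phi(z,x)=(2z-1)H(x)/\{\tau(1,x)-\tau(0,x)\}$, and we recover the influence function of Sun and Miao. When $J=1$, (6) reads $\rho_\phi=H^2$. With positive effects, the contrast in the influence function is thus the one that makes (5) an equality.

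### 3.2 Multiply robust estimation

Write $\tau(z,x)$ for the vector with coordinates $\tau(z,x,b)$. For a contrast $v$, define
$$
\begin{aligned}
\varepsilon_v(O)={}&R\sum_zv(z,X)^T\{Q_A(X)^T\mu(z,X,A)-\tau(z,X)\}+R\,\frac{v(Z,X)^TQ_A(X)^T\{\mathbf Y-\mu(Z,X,A)\}}{\lambda(Z\mid X)}\\
&-(1-R)\,r(Z,X,B)\,v_B(Z,X)\{D-\tau(Z,X,B)\}.
\end{aligned}
$$

Fit parametric working models for $\mu,\lambda,\tau$ and $r$, and let $\hat E$ denote the sample mean. Given a further model $Q_a(x;\gamma)$, estimate $\gamma$ from $\hat E\varepsilon_{v_j}=0$ for chosen contrasts $v_1,\dots,v_{\dim\gamma}$. Obtain $\hat\phi$ from the fitted version of (6), and set
$$\hat\psi=\hat E\{R\,\hat\theta(X,A)+\hat\varepsilon_{\hat\phi}(O)\}/\hat E(R).$$

**Lemma 2.** Suppose the stacked estimating equations have a unique population root and meet the usual conditions for consistency and asymptotic normality: a compact parameter set with the root in its interior, dominated continuous differentiability, finite variance and a nonsingular Jacobian (Newey and McFadden, 1994). Then $\hat\psi$ is consistent for $\psi$ and asymptotically normal if the following models are correct:

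- the model for $Q$;
- at least one of the models for $\mu$ and $\lambda$;
- at least one of the models for $\tau$ and $r$.

If all five are correct, $\hat\psi$ attains the bound in Theorem 5.

## 4 Comparison to some existing estimators

One could discard $A$ and $B$ and apply the functional of Sun and Miao to instrument levels $z$ and $0$. By Lemma 1, its value within a level of $X$ is
$$\frac{\sum_{a,b}p_{ab}\,\delta_{ab}(z)H(a,b)}{\sum_{a,b}p_{ab}\,\delta_{ab}(z)},$$
so the compliance weights return. Dividing the reduced form in each stratum of $A$ by the pooled first stage, and then averaging, gives the same value.

When $I=1$, Theorem 1 amounts to two-sample two-stage least squares with the $J$ regressors $D\,1(B=b)$, as in multivariable Mendelian randomization (Sanderson et al., 2019). We claim no novelty for that case. When $I>1$, the regressors $D\,1(A=a,B=b)$ are observed in neither sample. The methods of Graham et al. (2016) and Shu and Tan (2020) need a moment condition that separates into one term for each sample. Equation (2) supplies such a condition, and our augmentation in Section 3.2 follows theirs.

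The vector $Q_A^T\mathbf Y$ resembles the bridge functions of Miao et al. (2018), since it is a function of observed variables that reproduces a conditional mean. Here the outcomes stand in for the missing treatment and covariate, and the instrument connects the samples. In Theorem 4, the bound $\delta\ge\kappa$ on the first stage is due to Ura (2018), and the square-root rule has the form of Neyman allocation.

## 5 Numerical illustration

Both examples are exact population calculations.

First let $I=J=L=2$, $K=4$ and $p_{ab}=1/4$, with cells ordered $11,12,21,22$. The effect vectors $\mathbf H$ are $(2,1)$, $(-1,2)$, $(-1,3)$ and $(-4,1)$, so $\Delta=-1$. The cell first stages and the resulting observable matrices are
$$
\delta=\frac1{10}\begin{pmatrix}2&0&0&0\\4&1&0&0\\6&1&1&0\\8&1&1&1\end{pmatrix},\quad
M=\frac1{40}\begin{pmatrix}4&2&0&0\\7&6&0&0\\11&8&-1&3\\15&10&-5&4\end{pmatrix},\quad
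C=\frac1{20}\begin{pmatrix}2&0\\4&1\\7&1\\9&2\end{pmatrix}.
$$
The pooled Wald ratios against level $0$ are $2$, $7/5$, $5/4$ and $10/11$, all of the wrong sign. Solving (2) gives
$$Q_1=\frac25\begin{pmatrix}2&-1\\1&2\end{pmatrix},\qquad Q_2=\frac2{11}\begin{pmatrix}1&-3\\4&-1\end{pmatrix}.$$
Their inverses return all four effect vectors. We find $\theta(1)=1/2$ and $\theta(2)=-5/2$, so (3) gives $-1$.

Next let $Z$ be binary, $B$ absent and $\bar\delta=0.2$. Let two equally likely strata of $A$ have positive effects and reduced forms $0.01$ and $0.09$. The intention-to-treat effect is $0.05$ and the pooled Wald ratio is $0.25$. Inequality (5) gives $\Delta\ge0.20$, however compliance is divided between the strata.

## 6 Discussion

Covariates needed only for orthogonality can be left in whichever sample records them, provided the instrument and the outcome are rich enough. There are two costs. Orthogonality must hold for several instrument levels and, when $I,J>1$, for several outcomes. In addition, $M$ is nearly rank deficient when the cells respond similarly to the instrument, or when the effect vectors are nearly collinear across levels of $B$. The variance in Theorem 5 can then be large. We have not studied finite-sample behaviour, and inference near rank deficiency deserves attention.

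Other open problems are the efficiency bound when $K>IJ$ or $L>J$, the extension to continuous $B$, and sharp bounds for a binary instrument when both samples have unshared covariates.

## References

Angrist, J. D. and Fernández-Val, I. (2013). ExtrapoLATE-ing: External validity and overidentification in the LATE framework. In *Advances in Economics and Econometrics*, Vol. 3. Cambridge University Press.

Angrist, J. D. and Krueger, A. B. (1992). The effect of age at school entry on educational attainment. *J. Amer. Statist. Assoc.* 87.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *J. Amer. Statist. Assoc.* 92.

Chen, S., Zhang, P. and Cui, Y. (2025). Identification and debiased learning of causal effects with general instrumental variables. arXiv:2510.20404.

Cross, P. J. and Manski, C. F. (2002). Regressions, short and long. *Econometrica* 70.

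Cui, Y. and Tchetgen Tchetgen, E. (2021). A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. *J. Amer. Statist. Assoc.* 116.

D'Haultfœuille, X., Gaillac, C. and Maurel, A. (2025). Partially linear models under data combination. *Rev. Econ. Stud.* 92.

Evans, K., Sun, B., Robins, J. and Tchetgen Tchetgen, E. (2021). Doubly robust regression analysis for data fusion. *Statist. Sinica* 31.

Graham, B. S., Pinto, C. and Egel, D. (2016). Efficient estimation of data combination models by the method of auxiliary-to-study tilting. *J. Bus. Econom. Statist.* 34.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Inoue, A. and Solon, G. (2010). Two-sample instrumental variables estimators. *Rev. Econ. Stat.* 92.

Kasenally, F., Guan, R. and Windmeijer, F. (2026). Two-sample IV: Efficient estimation, overidentification testing, weak-instrument tests and inference. arXiv:2606.20240.

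Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, Vol. 4. Elsevier.

Sanderson, E., Davey Smith, G., Windmeijer, F. and Bowden, J. (2019). An examination of multivariable Mendelian randomization in the single-sample and two-sample summary data settings. *Int. J. Epidemiol.* 48.

Shu, H. and Tan, Z. (2020). Improved methods for moment restriction models with data combination and an application to two-sample instrumental variable estimation. *Canad. J. Statist.* 48.

Sun, B. and Miao, W. (2022). On semiparametric instrumental variable estimation of average treatment effects through data fusion. *Statist. Sinica* 32. arXiv:1810.03353.

Ura, T. (2018). Heterogeneous treatment effects with mismeasured endogenous treatment. *Quant. Econ.* 9.

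Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *J. R. Stat. Soc. B* 80.

Zhao, Q., Wang, J., Spiller, W., Bowden, J. and Small, D. S. (2019). Two-sample instrumental variable analyses using heterogeneous samples. *Statist. Sci.* 34.

## Appendix

Throughout, $E_1$ denotes expectation given $R=1$.

### Proof of Lemma 1

Assumption 3 gives $E_1(\mathbf Y\mid Z=z,W,U)=E_1(\mathbf Y_0\mid W,U)+g_z\mathbf h$. By Assumptions 2 and 4, for $w=(a,b)$,
$$E_1(\mathbf Y\mid Z=z,W=w)-E_1(\mathbf Y\mid Z=0,W=w)=E_1\{(g_z-g_0)\mathbf h\mid W=w\}=\delta_{ab}(z)\mathbf H(a,b).$$
Multiply by $p_{ab}$ and sum over $b$. Since $Z$ is independent of $W$, this gives $M_a=T_aG_a$. Assumptions 2 and 6 likewise give $\tau(z,b)-\tau(0,b)=\sum_ap_{ab}\delta_{ab}(z)/p_{\cdot b}$. ∎

### Proof of Theorem 1

By (1), $M=T\operatorname{diag}(G_1,\dots,G_I)$, where $T$ has $IJ$ columns. If $\operatorname{rank}M=IJ$, then in every structure compatible with the data, $T$ has full column rank and each $G_a$ has full row rank. Equation (2) reads
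$$\sum_aT_a(G_aQ_a-\mathrm{Id}_J)=0,$$
so it holds if and only if $G_aQ_a=\mathrm{Id}_J$ for every $a$. Such right inverses exist. Any of them gives $M_aQ_a=T_a$, and hence $G_a=T_a^+M_a$. If $I=1$, then $C=T_1$ and $M_1=CG_1$, which gives the stated formula.

Part (a) follows from the definition of $G_a$ and from $\Delta=E_1\sum_{a,b}p_{ab}(X)H(X,a,b)$. For (b),
$$\Delta-\psi=E_1\sum_{a,b}\{p_{ab}(X)-p_{a\cdot}(X)p_{\cdot b}(X)\}H(X,a,b).$$
The array in braces vanishes under independence. Its row and column sums are always zero, so the sum also vanishes when $H$ is additive. ∎

### Proof of Theorem 2

We first show that small algebraic perturbations are realized by structures with the same observed law.

**Lemma 3.** Fix a regular structure in the categorical model, with parameters $(p,T,G)$. Suppose $(p',T',G')$ is sufficiently close to $(p,T,G)$, that $p'$ has the same margins as $p$, and that $(T',G')$ satisfies (1) with the same $M$ and $C$. Then some structure has parameters $(p',T',G')$ and the same law of $O$.

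*Proof.* The new parameters determine $\delta'_w(z)$ and $\mathbf H'(w)$, with $\delta'_w(0)=0$. Keep $q$, the auxiliary law, the primary law of $Z$ and the law of $U$ given $W$. Give $W$ the law $p'$, with $Z$ independent of $(W,U)$. On $\{W=w\}$ put
$$
\begin{aligned}
g'_z&=g_z+(p_w/p'_w-1)E_1(g_0\mid W=w)+\delta'_w(z)-\delta_w(z),\\
E'_1(\mathbf Y_d\mid W,U)&=E_1(\mathbf Y_d\mid W,U)+c_w+d\{\mathbf H'(w)-\mathbf H(w)\}.
\end{aligned}
$$
Draw $D,Y_0,Y_1$ independently given $(Z,W,U)$. Choose the vector $c_w$, which enters additively, so that
$$p'_wE'_1(\mathbf Y\mid Z=0,W=w)=p_wE_1(\mathbf Y\mid Z=0,W=w).$$

All the shifts tend to zero as $(p',T',G')\to(p,T,G)$. A law on $L+1$ given points is an affine function of its first $L$ moments, so regularity keeps all probabilities in $(0,1)$. The shifts do not depend on $U$, so Assumption 4 is preserved.

By construction, $\mu(0,a)$ and the primary propensity score given $(Z=0,B=b)$ are unchanged. Their contrasts in $z$ are unchanged by (1). Hence Assumption 6 holds and the law of $O$ is unchanged. ∎

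*Part (b).* Let $\Lambda(G)$ be the $IJ\times(IL+J)$ matrix formed by placing $\operatorname{diag}(G_1,\dots,G_I)$ beside $I$ stacked copies of $\mathrm{Id}_J$. Then (1) says $(M,C)=T\Lambda(G)$. The kernel of $\Lambda(G)$ consists of the vectors $(u_1,\dots,u_I,-v)$ with $G_iu_i=v$ for all $i$.

Let $S$ be the subspace of $u\in\mathbb R^L$ for which $G_au$ lies in the column space of $G_{a'}$. By hypothesis $e\notin S$, so some vector $n$ orthogonal to $S$ has $n^Te=1$. Put $G'_a=G_a+\epsilon\mathbf 1n^T$ and leave the other blocks unchanged.

Every vector in the kernel of $\Lambda(G)$ has $u_a\in S$, so it also lies in the kernel of $\Lambda(G')$. A sufficiently small perturbation cannot lower the rank. Thus for small $\epsilon$ the two matrices have the same kernel, and hence the same row space. Consequently
$$T'=T+T\{\Lambda(G)-\Lambda(G')\}\Lambda(G')^+$$
satisfies $T'\Lambda(G')=T\Lambda(G)$. The pseudoinverse is continuous at constant rank, so $T'\to T$ as $\epsilon\to0$. Lemma 3 applies with $p'=p$, and $\Delta$ changes by $\epsilon\sum_bp_{ab}/p_{\cdot b}\ne0$.

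*Part (a).* If $K\ge IJ$, then $T$ generically has full column rank. If also $L\ge J$, each $G_a$ generically has rank $J$, so $\operatorname{rank}M=IJ$. If instead $I=1$, then $C=T$ has rank $J$. In both cases Theorem 1 identifies $\Delta$.

If $I>1$ and $L<J$, the column space of $G_2$ is a proper subspace of $\mathbb R^J$. It generically excludes $G_1e$, and part (b) applies.

Finally, let $K<IJ$. Write $\Delta=\sum_ak_a^TG_ae$, where $k_a$ has coordinates $p_{ab}/p_{\cdot b}$. For almost every $T$, the nonzero vector $(k_1^T,0,\dots,0)$ lies outside the row space of $T$. There are then vectors $s_a\in\mathbb R^J$ with $\sum_aT_as_a=0$ and $k_1^Ts_1\ne0$. For each such $T$ and almost every $G$,
$$\xi=\sum_a(k_a^Ts_a)\,G_ae\ne0.$$
By Fubini's theorem, such a choice exists outside a null set of $(T,G)$. Put
$$T'_a=T_a(\mathrm{Id}_J+\epsilon s_a\xi^T),\qquad G'_a=(\mathrm{Id}_J+\epsilon s_a\xi^T)^{-1}G_a.$$
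These satisfy (1), so Lemma 3 applies for small $\epsilon$. The derivative of $\Delta$ at $\epsilon=0$ is $-\|\xi\|^2\ne0$. ∎

### Proof of Theorem 3

By Theorem 1, all compatible structures have the same $\mathbf H$. Given one of them, let $f_d(y)=\mathrm{pr}(\mathbf Y_d=y\mid W,U,R=1)$ and set
$$\nu(w,y,y')=p_wE_1\{f_0(y)f_1(y')\mid W=w\},\qquad\nu_z(w,y,y')=p_wE_1\{g_zf_0(y)f_1(y')\mid W=w\}.$$
The first two lines of (4) follow from Assumptions 2, 3 and 6. The last line restates the definition of $\mathbf H$ and Assumption 4. The objective equals $\Delta$.

Conversely, take any solution of (4). Draw $(W,\mathbf Y_0,\mathbf Y_1)$ from $\nu$, and draw $Z$ independently from its observed law. Set $U=(\mathbf Y_0,\mathbf Y_1)$ and $g_z=\nu_z/\nu$ on the support of $\nu$. Assumptions 2 and 3 hold by construction. The constraints give the observed law, the known margins, the conditional effects $\mathbf H$, and Assumptions 4 and 6. Every cell has positive mass, since an empty cell would give a zero column of $T$ in (1), contradicting $\operatorname{rank}M=IJ$. The feasible set is compact and convex, so the values of the objective form a closed interval.

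If $H$ is additive, $\Delta$ depends only on the margins of $p$. Otherwise
$$H(a,b)-H(a,b')-H(a',b)+H(a',b')\ne0$$
for some four cells. Add $\epsilon,-\epsilon,-\epsilon,\epsilon$ to their probabilities, keeping $T$ and $G$ fixed. By Lemma 3, this changes $\Delta$ without changing the observed law. ∎

### Proof of Theorem 4

(a) Let $\delta_\phi(A)=E_1\{\sum_z\phi(z)g_z\mid A\}$. As in Lemma 1, $\rho_\phi=H\delta_\phi$ and $\tau_\phi=E\delta_\phi$. The hypotheses give $\delta_\phi\ge0$ and $\tau_\phi>0$. By the Cauchy–Schwarz inequality,
$$\big(E\sqrt{\rho_\phi}\big)^2\le E(H)\,E(\delta_\phi)=\Delta\,\tau_\phi.$$
Equality holds exactly when $\delta_\phi$ is proportional to $H$, that is, when $\rho_\phi$ is proportional to $H^2$.

(b) In any compatible structure, $\delta(A)=E_1(g_1-g_0\mid A)$ has mean $\bar\delta$ and satisfies $\rho=H\delta$. Let $F_z$ be the law of $Y$ given $Z=z$ and $A$. For every Borel set $S$,
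$$F_1(S)-F_0(S)=E_1\big[(g_1-g_0)\,E_1\{1(Y_1\in S)-1(Y_0\in S)\mid A,U\}\mid A\big].$$
Monotonicity therefore gives $\kappa\le\delta\le1$. Also $\kappa>0$, because $\rho>0$.

Conversely, take any $\delta$ satisfying the constraints. The measure $F_0\wedge F_1$ has mass $1-\kappa$. Let $F_*$ be its normalization, chosen arbitrarily when $\kappa=1$. Given $A$, let $U$ indicate a complier with probability $\delta$. Make each remaining unit an always-taker with probability $\tau(0)/(1-\bar\delta)$, and a never-taker otherwise. This reproduces $\tau(0)$ and $\tau(1)$.

For compliers, give $Y_d$ the law $\{F_d-(1-\delta)F_*\}/\delta$, which is a probability measure because $\delta\ge\kappa$. For the other units, draw the realized potential outcome from $F_*$ and define the other one by $Y_1-Y_0=\rho/\delta$. The observed outcome laws are then $F_0$ and $F_1$. Every type has mean effect $\rho/\delta$, so Assumption 4 holds and $\Delta=E(\rho/\delta)$. The feasible functions $\delta$ form a convex set, and $E(\rho/\delta)$ is continuous along segments by dominated convergence. The identified set is therefore the stated interval.

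As $c$ runs over $[0,\infty)$, $E\delta^*$ increases continuously from $E\kappa\le\bar\delta$ towards $1>\bar\delta$, so a solution $c$ exists. If $c=0$, only $\delta=\kappa$ is feasible. Otherwise $\delta^*$ minimizes $\rho/\delta+\delta/c^2$ pointwise over $[\kappa,1]$. Taking expectations shows that it minimizes $E(\rho/\delta)$ among feasible functions.

For the upper endpoint, $(\delta-\kappa)(1-\delta)\ge0$ gives, for each $t\ge0$,
$$\frac\rho\delta\le\rho+\frac\rho\kappa(1-\delta)\le\rho+t(1-\delta)+(1-\kappa)\Big(\frac\rho\kappa-t\Big)_+.$$
Both inequalities are equalities if $\delta=\kappa$ on a set $S$ and $\delta=1$ off it, where $\{\rho/\kappa>t\}\subseteq S\subseteq\{\rho/\kappa\ge t\}$. Since $0<1-\bar\delta\le E(1-\kappa)$ and $A$ has no atoms, $t$ and $S$ can be chosen with $E\{(1-\kappa)1_S\}=1-\bar\delta$. This $\delta$ is feasible and attains the bound. ∎

### Proof of Theorem 5

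By (6), for every $J\times J$ matrix $N$,
$$\sum_z\phi(z)^TN^T\mu(z,a)=\operatorname{tr}(N^TG_a^T\mathbf 1e^TG_a^T)=\mathbf 1^TG_aNG_ae.\tag{7}$$
Equation (2) is equivalent to
$$E_1\Big[\sum_zv(z)^T\{Q_A^T\mu(z,A)-\tau(z)\}\,\Big|\,X\Big]=0\quad\text{for every contrast }v.\tag{8}$$

In $\mathcal M$ the density of $O$ is
$$f(R)\,\{f(X,A\mid R=1)\lambda(Z\mid X)f(\mathbf Y\mid Z,X,A,R=1)\}^R\,\{f(Z,X,B\mid R=0)f(D\mid Z,X,B,R=0)\}^{1-R}.$$
Multiply each factor by $1+ts$, where $s$ is bounded and has conditional mean zero. By the boundedness conditions, these paths stay in $\mathcal M$ for small $t$, and we may differentiate under expectations. Their scores generate the tangent space. Let $s_1,s_2,s_3$ be the scores of the factors for $(X,A)$, $\mathbf Y$ and $D$. The other factors do not affect $\psi$.

Denote derivatives at $t=0$ by dots, and put $\bar\theta=E_1(\theta\mid X)$. Since $\dot G_a=-G_a\dot Q_aG_a$, expression (7) equals $-\dot\theta$ at $N=\dot Q_a$. It equals $\theta$ at $N=Q_a$. Differentiating (8) with $v=\phi$ held fixed therefore gives
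$$E_1(\dot\theta\mid X)=E_1\{(\theta-\bar\theta)s_1\mid X\}+E_1\Big\{\sum_z\phi(z)^TQ_A^T\dot\mu(z,A)\,\Big|\,X\Big\}-\sum_z\phi(z)^T\dot\tau(z).$$
Also
$$\dot\psi=E_1\{(\theta-\psi)s_1\}+E_1\dot\theta,$$
$$\dot\mu=E_1\{(\mathbf Y-\mu)s_2\mid Z,X,A\},\qquad\dot\tau=E\{(D-\tau)s_3\mid Z,X,B,R=0\}.$$
For integrable functions $k$,
$$E\Big\{\frac{R\,k(Z,X,A)}{q\,\lambda(Z\mid X)}\Big\}=E_1\sum_zk(z,X,A),\qquad E\Big\{\frac{1-R}q\,r\,k(Z,X,B)\Big\}=E_1\sum_{z,b}k(z,X,b).\tag{9}$$
Combining these identities gives $\dot\psi=E[\mathrm{IF}(O)\{Rs_1+Rs_2+(1-R)s_3\}]$.

The function $\mathrm{IF}$ is itself a sum of scores for these three factors. It is therefore orthogonal to the scores of the other factors and lies in the tangent space, so it is the efficient influence function. ∎

### Proof of Lemma 2

Let tildes denote working values of the nuisance functions. By (9),
$$
\begin{aligned}
\frac{E\tilde\varepsilon_v}q={}&E_1\sum_zv^T(\tilde Q_A^T\mu-\tau)+E_1\sum_zv^T\tilde Q_A^T(\tilde\mu-\mu)\Big(1-\frac\lambda{\tilde\lambda}\Big)\\
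&-E_1\sum_{z,b}v_b(\tilde\tau-\tau)\Big(1-\frac{\tilde r}r\Big).
\end{aligned}\tag{10}
$$
Under the stated conditions the last two terms vanish, and the first vanishes at $\tilde Q=Q$ by (8). This holds for every contrast, including the $v_j$ and the limit of $\hat\phi$. The true $(\gamma,\psi)$ therefore solves the population equations, and consistency and asymptotic normality follow.

Now let all models be correct, and consider $E\{R(\tilde\theta-\psi)+\tilde\varepsilon_{\tilde\phi}\}$ at the truth. By (8) and (10), it stays zero when any one of $\tilde\phi,\tilde\mu,\tilde\lambda,\tilde\tau,\tilde r$ is varied alone. Its derivative in a direction $\dot Q$ is
$$q\,E_1\Big\{-\mathbf 1^TG_A\dot Q_AG_Ae+\sum_z\phi(z)^T\dot Q_A^T\mu(z,A)\Big\},$$
which is zero by (7). Estimating the nuisance parameters thus has no first-order effect.

Finally, (7) and (8) give $\sum_z\phi(z)^T\{Q_A^T\mu(z,A)-\tau(z)\}=\theta-\bar\theta$. Hence the influence function $\{R(\theta-\psi)+\varepsilon_\phi\}/q$ of $\hat\psi$ equals $\mathrm{IF}(O)$. ∎
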